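\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Dd}{\mathbb{D}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Uu}{\mathbb{U}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\Ge}{\mathcal{G}}
\newcommand{\Ent}{\mathscr{E}}
\newcommand{\Mg}{\mathfrak{M}}
\newcommand{\ab}{{\boldsymbol{a}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Li}{\operatorname{Li}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
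\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Counting the roots of a Kac polynomial]{A Bernoulli decomposition and microscopic large deviations for the roots of a complex Kac polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Ne_n(y)$ be the number of roots of modulus at most $y$ of a polynomial of degree $n$ with i.i.d.\ standard complex Gaussian coefficients. We show that, in every degree, $\Ne_n(1)$ is a sum of independent Bernoulli variables conditionally on the modulus of the polynomial on the unit circle. We then prove a large deviation principle at speed $n$ for the whole configuration of roots seen at the scale $1/n$. Its rate function is expressed by the entropy of stationary band-limited processes. For each fixed real $x$, we deduce the exponential rate of $\Pp(\Ne_n(e^{-x/n})=k)$ uniformly in $0\leq k\leq n$, hence that of the lower tail of every order statistic of the moduli. For the unit disk, the two results combine into a single estimate containing the local central limit theorem, the moderate deviations and the large deviations.
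\end{abstract}

\maketitle

\section{Introduction}

Let $(G_k)_{k\geq0}$ be independent complex Gaussian variables of density $\pi^{-1}e^{-|z|^2}$. The complex Kac polynomial is
\begin{align}\label{Def:Kac}
P_n(z):=\sum_{k=0}^nG_kz^k=G_n\prod_{k=1}^n(z-Z_{k,n}),\qquad |Z_{1,n}|<\dots<|Z_{n,n}|.
\end{align}
The order statistics of the moduli are encoded by the counting function
\[
\Ne_n(y):=\#\{k:\ |Z_{k,n}|\leq y\}.
\]
Most roots lie at a distance of order $1/n$ from the unit circle (see \cite{SV,IZ}). Indeed, the Edelman--Kostlan formula \cite[\S2.4]{HKPV} gives, for $x\in\Rr$,
\begin{align}\label{Eq:Mean}
\frac1n\,\Ee\,\Ne_n(e^{-x/n})\longrightarrow\alpha_x:=\frac1{2x}-\frac1{e^{2x}-1},\qquad\alpha_0:=\frac12.
\end{align}
The few roots that stay away from the circle are described by the limiting power series, which is exactly solvable \cite{PV}:

\begin{theorem}[Peres--Vir\'ag]\label{Thm:PV}
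For $y<1$, the number of zeroes of $\sum_{k\geq0}G_kz^k$ of modulus at most $y$ is distributed as a sum of independent Bernoulli variables of parameters $y^{2k}$, $k\geq1$.
\end{theorem}

Butez \cite{Butez} deduced that $\Pp(|Z_{n,n}|\leq y)\to\prod_{k\geq1}(1-y^{-2k})$ for $y>1$. Barhoumi-Andr\'eani \cite{BA} studied the same probability for $y<1$, where its logarithm is of order $n^2$, and conjectured in \cite[\S4]{BA} that it equals $e^{-n\psi(x)+o(n)}$ in the transition window $y=e^{-x/n}$. This window contains almost all the roots, so the question makes sense for every rank $k$, and for the configuration as a whole. The two usual tools are silent there. Theorem \ref{Thm:PV} ignores the degree, and the large deviation principle of Zeitouni and Zelditch \cite{ZZ}, which has speed $n^2$, does not distinguish between configurations lying within $O(1/n)$ of the circle and equidistributed in angle.

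We give a counterpart of each of these tools inside the window. The first one is exact.

\begin{theorem}[Bernoulli decomposition]\label{Thm:Bernoulli}
Let $n\geq1$. There are $0<\lambda_1\leq\dots\leq\lambda_n<1$, depending only on the restriction of $|P_n|$ to the unit circle and satisfying $\lambda_k+\lambda_{n+1-k}=1$, such that
\begin{align}\label{Eq:Bernoulli}
\Ee\Big(t^{\Ne_n(1)}\ \Big|\ (|P_n(z)|)_{|z|=1}\Big)=\prod_{k=1}^n(1-\lambda_k+\lambda_kt).
\end{align}
Moreover, $2\Ne_n(1)-n$ has the law of a simple symmetric random walk at an independent random time $T_n\leq n$. In particular, the law of $\Ne_n(1)$ is unimodal, $\Pp(|Z_{n,n}|\leq1)\leq2^{-n}$, and $\Pp(|\Ne_n(1)-n/2|\geq r)\leq2e^{-2r^2/n}$ for all $r>0$.
\end{theorem}

The second one needs some notation. For a polynomial $p$ of degree $n$, set $N:=n+1$ and
\[
F_p(w):=N^{-1/2}\,p(e^{2i\pi w/N}).
\]
This is an element of the space $\Ent$ of entire functions, endowed with locally uniform convergence. The \emph{empirical field} $R(p)$ is the law of $e^{i\Theta}F_p(\cdot+U)$, where $U$ and $\Theta$ are independent and uniform on $[0,N]$ and $[0,2\pi]$. It belongs to the set $\Se$ of probability measures $Q$ on $\Ent$ such that
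\begin{itemize}
\item $Q$ is invariant under real translations and multiplication by unimodular constants,
\item $m_2(Q):=\int|F(0)|^2dQ<\infty$,
\item $Q$-a.s., the Fourier transform of $F|_\Rr$ is supported in $[0,1]$ (the function $e^{2i\pi\xi u}$ has frequency $\xi$).
\end{itemize}
Let $Q_L$ be the law of $(F(0),\dots,F(L-1))$, let $\gamma$ be the law of $G_0$ and let $\KL$ denote relative entropy. Define
\begin{align}\label{Def:H}
H(Q):=\lim_{L\to\infty}\frac1L\KL(Q_L\,|\,\gamma^{\otimes L})\quad\text{if }Q\in\Se,\qquad H(Q):=+\infty\quad\text{otherwise}.
\end{align}
The vertical distribution of the zeroes, counted with multiplicity, is the measure on $\Rr$
\[
\nu_Q(B):=\int\#\{w:\ F(w)=0,\ 0<\Re w<1,\ 2\pi\Im w\in B\}\,dQ(F).
\]

\begin{theorem}[Microscopic large deviations]\label{Thm:LDP}
The sequence $R(P_n)$ satisfies a large deviation principle at speed $n$, for the weak topology, with good rate function $H$. The law under $R(P_n)$ of the point process of zeroes satisfies the contracted principle. So does $\frac1n\sum_k\delta_{-n\log|Z_{k,n}|}$ in the space of probability measures on $\Rr$, with rate function $\nu\mapsto\inf\{H(Q):\nu_Q=\nu\}$.
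\end{theorem}

Such a principle does not see $o(n)$ roots. It therefore gives no lower bound for an exact count, and in particular none for the largest modulus. A further argument removes this defect.

\begin{theorem}[Transition deviations for every rank]\label{Thm:Local}
Fix $x\in\Rr$ and set
\[
I_x(\alpha):=\min\{H(Q):\ \nu_Q((x,+\infty))=\alpha\},\qquad0\leq\alpha\leq1.
\]
This function is finite, convex and continuous on $[0,1]$, and vanishes only at $\alpha_x$. Uniformly in $0\leq k\leq n$,
\begin{align}\label{Eq:Local}
\Pp\big(\Ne_n(e^{-x/n})=k\big)=\exp\big(-nI_x(k/n)+o(n)\big).
\end{align}
Consequently, uniformly in $1\leq k\leq n$,
\begin{align}\label{Eq:Order}
\Pp\big(|Z_{k,n}|\leq e^{-x/n}\big)=\exp\big(-nI_x(\max(k/n,\alpha_x))+o(n)\big).
\end{align}
\end{theorem}

The endpoint $k=n$ identifies the function conjectured in \cite{BA}: $\psi(x)=I_x(1)$ is the least value of $H$ among processes with no zero in the half-plane $2\pi\Im w\leq x$. The subexponential corrections to \eqref{Eq:Order} are not addressed here.

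For the unit disk, the preceding theorems together describe the count at all scales.

\begin{theorem}[From fluctuations to large deviations]\label{Thm:AllScales}
Let $s(u):=\frac{\sin\pi u}{\pi u}$ and
\[
\sigma^2:=\frac1{4\pi^2}\int_\Rr\frac{s'(u)^2}{1-s(u)^2}\,du\approx0.153.
\]
Uniformly in $0\leq k\leq n$,
\begin{align}\label{Eq:AllScales}
\Pp\big(\Ne_n(1)=k\big)=\frac{1+o(1)}{\sqrt{2\pi\sigma^2n}}\,\exp\Big(-(1+o(1))\,nI_0(k/n)\Big).
\end{align}
The function $I_0$ is of class $C^1$ on $(0,1)$, has infinite slopes at $0$ and $1$, and satisfies $I_0(\alpha)\sim(\alpha-\frac12)^2/(2\sigma^2)$ as $\alpha\to\frac12$.
\end{theorem}

Let us situate these statements. Laws of large numbers for $\Ne_n(1)$ with non-Gaussian coefficients are due to Yakir \cite{Yakir} and Kawada \cite{Kawada}, who also studies the fluctuations of radial counts. The count is a winding number, and Buckley and Feldheim \cite{BF} obtained the variance and a central limit theorem for the winding of stationary Gaussian processes. We claim no novelty for $\sigma^2$ or for the non-local central limit theorem. Theorem \ref{Thm:LDP} is to \cite{ZZ} what the next-order principle of Lebl\'e and Serfaty \cite{LS} is to the macroscopic large deviations of Coulomb gases. Its first assertion follows the entropy method of Donsker and Varadhan \cite{DV}. The results of \cite{DV,BD} on Gaussian processes assume a continuous spectral density, whereas ours is $\Un_{[0,1]}$. Theorem \ref{Thm:Bernoulli} combines the reflection of roots, which is classical in phase retrieval \cite{Walther}, with the solution by Borcea and Br\"and\'en \cite{BB} of Johnson's conjectures on mixed determinants.

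The article is organised as follows. Section \ref{Sec:Fixed} proves Theorem \ref{Thm:Bernoulli}. Section \ref{Sec:LD} proves Theorems \ref{Thm:LDP} and \ref{Thm:Local}. Section \ref{Sec:Fluct} shows that the parameters $\lambda_k$ have a limiting distribution and deduces Theorem \ref{Thm:AllScales}. We end with some questions, and an annex computes the variance.

\section*{Notations and properties}

We write $\Uu$ for the unit circle, $\Dd$ for the open unit disk and $\Dd(y):=\{|z|\leq y\}$. Integrals on $\Uu$ are normalised, and $\|\cdot\|$ is the norm of $L^2(\Uu)$. The constant $C$ may change from line to line. Statements on sequences indexed by the degree are understood to hold along subsequences as well.

For $a,a'\in\Dd$, set $d(a,a'):=|a-a'|^2/|1-a\overline{a'}|^2$. Given distinct points $\ab=(a_1,\dots,a_n)$ of $\Dd$, define
\[
A:=\bigg(\frac{\sqrt{(1-|a_i|^2)(1-|a_j|^2)}}{1-a_i\overline{a_j}}\bigg)_{1\leq i,j\leq n}.
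\]
By Cauchy's formula, the principal minors of this Hermitian matrix are
\begin{align}\label{Eq:Cauchy}
\det A_S=\prod_{i<j,\ i,j\in S}d(a_i,a_j),
\end{align}
so that $A$ is positive definite.

If a square integrable vector $X\in\Cc^L$ has law $\mu$ and differential entropy $h(\mu)$, then
\begin{align}\label{Eq:KLh}
\KL(\mu\,|\,\gamma^{\otimes L})=\Ee|X|^2+L\log\pi-h(\mu).
\end{align}
For probability measures $\mu,\mu'$ and an event $E$, with $\varphi$ ranging over bounded continuous functions,
\begin{align}\label{Eq:KLfacts}
\KL(\mu|\mu')=\sup_\varphi\Big(\int\varphi\,d\mu-\log\int e^\varphi d\mu'\Big),\qquad\log\mu'(E)\geq-\frac{\KL(\mu|\mu')+\log2}{\mu(E)}.
\end{align}
The limit in \eqref{Def:H} exists, equals the supremum over $L$, and is an affine lower semicontinuous function of the law of $(F(j))_{j\in\Zz}$ (see \cite[ch.~6]{DZ} and \cite[ch.~15]{Georgii}).

Let $F\in\Ent$ satisfy $\int_\Rr|F(u)|^2(1+u^2)^{-1}du<\infty$ and have its frequencies in $[-1,2]$. Then $F(w)=\int_\Rr\kappa(w-u)F(u)du$ whenever $\widehat\kappa\in C_c^\infty$ equals $1$ near $[-1,2]$. Hence
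\begin{align}\label{Eq:Band}
\sup_{|w|\leq r}|F(w)|^2\leq C_r\int_\Rr\frac{|F(u)|^2}{1+u^2}\,du.
\end{align}

\section{The unit disk at fixed degree}\label{Sec:Fixed}

\subsection{The density of the folded roots}

We \emph{fold} a root $z$ by replacing it with $1/\overline z$ when $|z|>1$. Almost every polynomial has distinct folded roots lying in $\Dd\setminus\{0\}$, and we only consider such polynomials. They can be written
\begin{align}\label{Eq:Folding}
p(z)=c\prod_{i\in S}(z-a_i)\prod_{j\notin S}(1-\overline{a_j}z),\qquad S\subset\{1,\dots,n\},
\end{align}
and $|S|$ is the number of roots in $\Dd$. On $\Uu$, one has $|p(z)|=|c|\prod_i|z-a_i|$. The rational function extending $|p|^2$ has the zeroes $a_i$ and $1/\overline{a_i}$, so knowing $|p|$ on $\Uu$ amounts to knowing $|c|$ and the set $\{a_i\}$.

\begin{lemma}\label{Lem:Density}
Given $|P_n|$ on $\Uu$, the probability of the set $S$ is proportional to
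\[
\prod_{i\in S,\ j\notin S}d(a_i,a_j)^{-1}=\frac{\det A_S\,\det A_{S^c}}{\det A}.
\]
\end{lemma}

\begin{proof}
In terms of the leading coefficient $c'$ and the roots $z_i$, Lebesgue measure on the coefficients has density $|c'|^{2n}\prod_{i<j}|z_i-z_j|^2$ (see \cite[\S1.1]{HKPV}). Substitute $c'=c\prod_{j\notin S}(-\overline{a_j})$ and $z_j=1/\overline{a_j}$ for $j\notin S$. Each such $|a_j|$ appears with the exponent $2n+2-4-2(n-1)=0$, the four terms coming from $|c'|^{2n}$, $dc'$, $dz_j$ and the Vandermonde determinant. The density in $(c,\ab)$ is thus
\[
|c|^{2n}\prod_{i<j}|a_i-a_j|^2\prod_{i\in S,\ j\notin S}d(a_i,a_j)^{-1}.
\]
The Gaussian weight $e^{-\|p\|^2}$ does not depend on $S$. The second expression follows from \eqref{Eq:Cauchy}.
\end{proof}

\subsection{The Bernoulli decomposition}

Define
\begin{align}\label{Def:Xi}
\Xi_\ab(t):=\sum_St^{|S|}\prod_{i\in S,\ j\notin S}d(a_i,a_j)^{-1}.
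\end{align}
By Lemma \ref{Lem:Density}, this is a multiple of the mixed determinant of $tA$ and $A$. The next lemma is therefore a case of the results of \cite{BB}, whose argument we recall.

\begin{lemma}\label{Lem:Johnson}
The roots of $\Xi_\ab$ are real and negative. If $\ab'$ is obtained by deleting one point of $\ab$, the roots of $\Xi_{\ab'}$ weakly interlace those of $\Xi_\ab$.
\end{lemma}

\begin{proof}
Call a polynomial stable if it does not vanish when all its variables have positive imaginary part. With $Z:=\operatorname{diag}(z_1,\dots,z_n)$, the polynomial $\det(tA+Z)\det(Z-A)$ is stable in $(t,z_1,\dots,z_n)$, because both matrices then have a positive definite imaginary part. By the theorems of Gauss--Lucas and Hurwitz, differentiating or setting a variable to $0$ yields a polynomial that is stable or zero. Apply $\partial_{z_1}\cdots\partial_{z_n}$ and set $z_1=\dots=z_{n-1}=0$. Expanding both determinants in principal minors, one finds up to sign
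\[
\det A\cdot\Xi_\ab(-t)-2z_n\det A_{\{1,\dots,n-1\}}\cdot\Xi_{\ab'}(-t),\qquad\ab':=(a_1,\dots,a_{n-1}).
\]
Taking $z_n=0$ shows that $\Xi_\ab$ has real roots, and they are negative since its coefficients are positive. Taking $z_n=i$ gives the interlacing, by the Hermite--Biehler theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Bernoulli}]
The left side of \eqref{Eq:Bernoulli} is $\Xi_\ab(t)/\Xi_\ab(1)$. A root $-r$ of $\Xi_\ab$ gives the parameter $\lambda=1/(1+r)$. The symmetry $S\mapsto S^c$ makes $\Xi_\ab$ palindromic, whence $\lambda_k+\lambda_{n+1-k}=1$.

Set $\beta_k:=4\lambda_k(1-\lambda_k)\in(0,1]$. For $t=e^s$, the product of the factors of indices $k$ and $n+1-k$ is $e^s(1-\beta_k+\beta_k\cosh^2(s/2))$. Given $\ab$, let $B_k$ be independent Bernoulli variables of parameters $\beta_k$, and put
\begin{align}\label{Def:T}
T_n:=\Un_{\{n\text{ odd}\}}+2\sum_{k\leq n/2}B_k.
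\end{align}
Then
\begin{align}\label{Eq:Walk}
\Ee\,e^{s(\Ne_n(1)-n/2)}=\Ee\big(\cosh(s/2)^{T_n}\big),
\end{align}
which is the random walk representation. The law of $\Ne_n(1)$ is thus a mixture of symmetric binomial laws centred at $n/2$, with at most $n$ trials. The remaining assertions follow, the last one by Hoeffding's inequality.
\end{proof}

\begin{remark}
We only used that the density of the coefficients is a function of $|p|$ on $\Uu$. Theorem \ref{Thm:Bernoulli} therefore also holds for standard complex Gaussian combinations of the orthonormal polynomials of any measure on $\Uu$, and for a uniform point of the unit ball of $L^q(\Uu)$ in the polynomials of degree at most $n$.
\end{remark}

\section{Large deviations and local large deviations}\label{Sec:LD}

\subsection{The empirical field}

We prove here the first assertion of Theorem \ref{Thm:LDP}.

\begin{lemma}[Upper bound]\label{Lem:Upper}
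The level sets of $H$ are compact, and $R(P_n)$ satisfies the large deviation upper bound with rate $H$. The only zero of $H$ is the law $\Gamma$ of the Gaussian entire function of covariance $\int_0^1e^{2i\pi\xi(w-\overline{w'})}d\xi$.
\end{lemma}

\begin{proof}
The set $\Se_M:=\{Q\in\Se:m_2(Q)\leq M\}$ is tight, by \eqref{Eq:Band} and Montel's theorem. It is also closed. Indeed, the invariances and the moment bound pass to weak limits. So does the inequality
\[
\int\min\Big(1,\Big|\int_{-r}^rF(u)\varphi(-u)du\Big|\Big)dQ\leq\sqrt M\int_{|u|>r}|\varphi|,
\]
valid on $\Se_M$ when $\widehat\varphi\in C_c^\infty(\Rr\setminus[0,1])$. Letting $r\to\infty$ for a countable dense family of such $\varphi$ gives the condition on frequencies. The entropy inequality for the function $|z|^2/2$ gives $H(Q)\geq\KL(Q_1|\gamma)\geq m_2(Q)/2-\log2$, so the level sets are compact. Since $m_2(R(P_n))=\|P_n\|^2/N$, we also have
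\begin{align}\label{Eq:Tight}
\Pp(R(P_n)\notin\Se_M)\leq2^Ne^{-MN/2}.
\end{align}

The discrete Fourier transform is unitary. Hence, for fixed $u$ and $\theta$, the variables $e^{i\theta}F_{P_n}(u+j)$, $0\leq j<N$, are i.i.d.\ of law $\gamma$. Let $\varphi$ be bounded and continuous on $\Cc^L$, and $q:=\lfloor N/L\rfloor$. Then $q\int\varphi\,dR(P_n)_L$ is the average over $(u,\theta)$ of the sum of $\varphi$ over $q$ consecutive blocks of $L$ such variables. By Jensen's inequality,
\[
\Ee\exp\Big(q\int\varphi\,dR(P_n)_L\Big)\leq\Big(\int e^\varphi d\gamma^{\otimes L}\Big)^q.
\]
By Markov's inequality and \eqref{Eq:KLfacts}, for $Q\in\Se$ and $c<H(Q)$, some neighbourhood $O$ of $Q$ satisfies $\Pp(R(P_n)\in O)\leq e^{-cn}$ for large $n$. A finite covering and \eqref{Eq:Tight} give the upper bound.

Clearly $H(\Gamma)=0$. If $H(Q)=0$, the $F(j)$ are i.i.d.\ of law $\gamma$. The spectral measure of $F$ is carried by $[0,1]$ and is uniform modulo $1$, so it is Lebesgue measure on $[0,1]$. Expanding $\xi\mapsto e^{2i\pi\xi u}$ in Fourier series on $[0,1]$ expresses each $F(u)$ as a fixed linear combination of the $F(j)$, convergent in $L^2(Q)$. Thus $Q=\Gamma$.
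\end{proof}

For the lower bound, one cannot simply interpolate the samples $F(j)$, since they do not distinguish the frequencies $0$ and $1$. We widen the band slightly, and control the norm at the same time.

\begin{lemma}[Lower bound]\label{Lem:Lower}
Let $H(Q)<\infty$, let $O$ be a neighbourhood of $Q$ and $\delta>0$. Then
\[
\liminf_{n\to\infty}\frac1n\log\Pp\Big(R(P_n)\in O,\ \|P_n\|^2\leq(m_2(Q)+\delta)N\Big)\geq-H(Q).
\]
\end{lemma}

\begin{proof}
Constants may depend on $m_2:=m_2(Q)$. We take $\varepsilon<1/6$ small, then an integer $L=L(\varepsilon)$ large, then $n$ large. Set
\[
q:=\Big\lfloor\frac N{(1+2\varepsilon)L}\Big\rfloor,\qquad\ell:=qL,\qquad K:=\lfloor\varepsilon\ell\rfloor,
\]
so that $N-\ell\leq3\varepsilon N$. Identify a polynomial $p$ of degree at most $n$ with
\[
Y(u):=\ell^{-1/2}e^{-2i\pi Ku/\ell}\,p(e^{2i\pi u/\ell}),\qquad\int_0^\ell|Y|^2=\|p\|^2.
\]
The space $V$ of these functions has its frequencies in $[-1,2]$, and it contains every $\ell$-periodic function with frequencies in $[-\varepsilon/2,1+\varepsilon/2]$.

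We use as coordinates on $V$ the $\ell$ samples $Y(0),\dots,Y(\ell-1)$ and the $N-\ell$ \emph{extra} coefficients of $p$, namely those whose frequency in $Y$ is not in $[0,1)$. This change of coordinates is block triangular with unitary diagonal blocks, so it preserves volume. Its inverse has bounded norm, as at most two frequencies are congruent modulo $1$.

\medskip\noindent\textbf{Construction.}
Let $F^{(0)},\dots,F^{(q-1)}$ be independent of law $Q$. Let $X$ be the $\ell$-periodic function on $\Rr$ equal to $F^{(j)}$ on $[jL,(j+1)L)$. Choose $\widehat\kappa\in C_c^\infty((-\varepsilon/2,1+\varepsilon/2))$ equal to $1$ near $[0,1]$. Then $X*\kappa\in V$. Since $F^{(j)}*\kappa=F^{(j)}$,
\[
\big(\Ee|X*\kappa(u)-X(u)|^2\big)^{1/2}\leq2\sqrt{m_2}\int_{|t|\geq\operatorname{dist}(u,L\Zz)}|\kappa(t)|\,dt.
\]
For $L$ large, the square of this bound has mean at most $\varepsilon$, both over real $u$ and over integer $u$.

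Define a random $Y\in V$, and thus a random $p$, as follows. Its samples are those of $X$. Its extra coefficients are those of $X*\kappa$ plus independent variables of law $\gamma$. The coordinates of $Y-X*\kappa$ have expected squared norm at most $4\varepsilon N$, so
\begin{align}\label{Eq:Close}
\Ee\int_0^\ell|Y-X|^2\leq C\varepsilon N,\qquad\Ee\|p\|^2\leq\ell m_2+C\sqrt\varepsilon N.
\end{align}

\medskip\noindent\textbf{Entropy.}
Let $\mu$ be the law of the coefficients of $p$. The samples have differential entropy $q\,h(Q_L)$. Given the samples, the extra coefficients have at least the entropy $(N-\ell)\log(\pi e)$ of the added noise. By \eqref{Eq:KLh} and \eqref{Eq:Close},
\begin{align}\label{Eq:Cost}
\KL(\mu\,|\,\gamma^{\otimes N})\leq q\KL(Q_L\,|\,\gamma^{\otimes L})+C\sqrt\varepsilon N\leq N\big(H(Q)+C\sqrt\varepsilon\big).
\end{align}

\medskip\noindent\textbf{Empirical field.}
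Let $U'$ be uniform on $[0,\ell)$ and $J:=\lfloor U'/L\rfloor$. Given $p$, the measure $R(p)$ is the law of
\[
w\longmapsto e^{i\Theta}\sqrt{\ell/N}\,e^{2i\pi Kw/N}\,Y(U'+\ell w/N).
\]
The point $U'+u$ leaves the block of $U'$ with probability at most $|u|/L$. Apply \eqref{Eq:Band} to $(Y-F^{(J)})(U'+\cdot)$ and use \eqref{Eq:Close}. For $L$ large, this gives
\[
\Ee\sup_{|w|\leq r}|Y(U'+w)-F^{(J)}(U'+w)|^2\leq C_r\varepsilon.
\]
As $1-\ell/N$ and $K/N$ are $O(\varepsilon)$, Cauchy's estimates show that the dilation and the prefactor cause an error that is no larger. Given the $F^{(j)}$, the law of $e^{i\Theta}F^{(J)}(U'+\cdot)$ is an average of $q$ i.i.d.\ random measures of mean $Q$, so it converges to $Q$ in probability. Likewise $\ell^{-1}\int_0^\ell|X|^2\to m_2$. Hence the event $E_n$ of the statement satisfies $\liminf_n\mu(E_n)\to1$ as $\varepsilon\to0$. We conclude with \eqref{Eq:Cost} and the second part of \eqref{Eq:KLfacts}.
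\end{proof}

\subsection{From the field to the roots}

The map $Q\mapsto\nu_Q$ is not continuous: roots may escape vertically, or gather in rare large clusters. We show that neither happens at a point of finite entropy, because the limit already has the largest possible density of zeroes.

Say that a polynomial of degree $n$ is \emph{$(\eta,D)$-tame} if, after discarding at most $\eta n$ roots, the remaining ones satisfy $|\log|z||\leq D/n$ and no sector of angle $1/n$ contains more than $D$ of them.

\begin{lemma}\label{Lem:Zeros}
Let $H(Q)<\infty$.
\begin{enumerate}
\item The measure $\nu_Q$ is a probability measure without atoms.
\item If $Q_j\to Q$, where each $Q_j$ is an empirical field or has finite entropy, then $\nu_{Q_j}\to\nu_Q$ weakly.
\item For each $\eta>0$ there is $D=D(Q,\eta)$ such that, if $\deg p_n=n$ and $R(p_n)\to Q$, then $p_n$ is $(\eta,D)$-tame for large $n$.
\end{enumerate}
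\end{lemma}

\begin{proof}
Since $F(0)$ has a density, $F\not\equiv0$ a.s. By stationarity, a given vertical line a.s.\ contains no zero.

\medskip\noindent\textbf{Total mass.}
Suppose that, for some $\delta>0$, the invariant event $E$ that all frequencies lie in $[\delta,1]$ has positive probability. As $H$ is affine and nonnegative, $H(Q(\cdot|E))<\infty$. But under $Q(\cdot|E)$ the spectral measure of $(F(j))_{j\in\Zz}$ vanishes on an arc. By the Szeg\H{o}--Kolmogorov theorem, the mean square error $e_L$ of the best linear prediction of $F(L)$ from $F(0),\dots,F(L-1)$ tends to $0$. The conditional differential entropy of $F(L)$ is at most $\log(\pi e\,e_L)\to-\infty$. By \eqref{Eq:KLh}, $H(Q(\cdot|E))=\infty$, a contradiction. The same applies to $[0,1-\delta]$.

The convex hull of the frequencies is therefore a.s.\ $[0,1]$. By the Paley--Wiener--Schwartz theorem, $F$ has exponential type, grows polynomially on $\Rr$, and has an indicator diagram of length $2\pi$. The Cartwright--Levinson theorem \cite[Lecture~17]{Levin} states that such a function has $r+o(r)$ zeroes in $\{|w|<r,\ |\arg w|\leq\pi/4\}$. These lie in the strip $0<\Re w<r$, so Fatou's lemma gives $\nu_Q(\Rr)\geq1$.

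By Hurwitz's theorem, the number of zeroes in an open set is lower semicontinuous on $\Ent\setminus\{0\}$. For sequences as in (2) and open $B\subset\Rr$, it follows that
\begin{align}\label{Eq:lsc}
\liminf_j\nu_{Q_j}(B)\geq\nu_Q(B).
\end{align}
On the other hand,
\begin{align}\label{Eq:nuR}
\nu_{R(p)}=\frac1N\sum_{p(z)=0}\delta_{-N\log|z|}
\end{align}
has mass less than $1$, and $Q$ is a limit of empirical fields by Lemma \ref{Lem:Lower}. Thus $\nu_Q(\Rr)=1$. All the measures in \eqref{Eq:lsc} now have mass at most $1$, and (2) follows.

\medskip\noindent\textbf{Atoms.}
Suppose that $\nu_Q(\{2\pi v\})>0$. There are $M,c>0$ such that, for every $\delta>0$, the open set
\[
W_\delta:=\Big\{F:\ \min_{[0,1]+iv}|F|<\delta,\ \max_{[0,1]+iv}|F'|<M\Big\}
\]
has $Q(W_\delta)>4c$. Take $1/\delta$ to be an integer, and suppose that $R(P_n)(W_\delta)>4c$. One can then select greedily $r:=\lfloor cN/2\rfloor$ translations, $4$-separated modulo $N$, that bring $F_{P_n}$ into $W_\delta$. This yields $3$-separated points $u_1,\dots,u_r\in\delta\Zz/N\Zz$ with $|F_{P_n}(u_j+iv)|\leq(M+1)\delta$. There are at most $2^N\delta^{-r}$ such sets of points.

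The Montgomery--Vaughan inequality \cite{MV} states that
\[
\sum_{k=0}^{N-1}\Big|\sum_jc_je^{2i\pi k\theta_j}\Big|^2\geq(N-\Delta^{-1})\sum_j|c_j|^2
\]
when the $\theta_j$ are $\Delta$-separated modulo $1$. The covariance matrix of $(F_{P_n}(u_j+iv))_j$ is therefore at least $\frac23e^{-4\pi|v|}$ times the identity. Hence
\[
\Pp\big(R(P_n)(W_\delta)>4c\big)\leq2^N\delta^{-r}(C\delta^2)^r,
\]
with $C$ independent of $\delta$. Lemma \ref{Lem:Lower} gives $H(Q)\geq\frac c2\log\frac1{C\delta}-\log2$ for all such $\delta$, which is absurd.

\medskip\noindent\textbf{Tameness.}
Let $X_D$ be the number of zeroes in the box $(0,1)+i(-D,D)$. The function $X_D\Un_{\{X_D\leq D\}}$ is bounded and $Q$-a.e.\ continuous, and its mean under $Q$ tends to $1$ as $D\to\infty$. For $D$ large and then $n$ large, its mean under $R(p_n)$ exceeds $1-\eta$. So, for some $u$, those translates of the box by $u,u+1,\dots,u+N-1$ which contain at most $D$ zeroes of $F_{p_n}$ contain together at least $(1-\eta)N$ zeroes. This is (3), up to multiplying $D$ by $2\pi$.
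\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:LDP}]
The first assertion is given by Lemmas \ref{Lem:Upper} and \ref{Lem:Lower}. For the others, we use the contraction principle in the following form. Let $g$ be continuous on $\{H<\infty\}$, and suppose that $g_n(p_n)\to g(Q)$ whenever $R(p_n)\to Q$ and $H(Q)<\infty$. Then $g_n(P_n)$ satisfies the large deviation principle with good rate function $\inf\{H(Q):g(Q)=\cdot\}$. Indeed, for each neighbourhood of $g(Q)$, there is a neighbourhood $O$ of $Q$ such that $g_n(p)$ lies in the former when $R(p)\in O$ and $n$ is large. This gives the lower bound, and a finite covering of the level sets gives the upper bound.

The principle applies to the point process of zeroes (with the vague topology on configurations) by Hurwitz's theorem. It applies to the measure of the moduli by Lemma \ref{Lem:Zeros} and \eqref{Eq:nuR}.
\end{proof}

\subsection{Moving roots across a circle}

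To reach an exact count, we must move $o(n)$ roots across the circle of radius $y=e^{-x/n}$ at a cost $e^{o(n)}$. Reflecting them is the natural choice, but the Jacobian found in Lemma \ref{Lem:Density} can be arbitrarily small. We follow the reflection with one step of the Szeg\H{o} recursion, which raises the degree by one. This recursion is the one that generates the characteristic polynomials of the truncated unitary matrices appearing in \cite{BA} (see \cite{KK}). Averaging over its parameter truncates the logarithmic singularities of the Jacobian, as in Frostman's theorem on inner functions \cite[\S II.6]{Garnett}.

Say that a sequence of Borel sets $\Ge_n$ of polynomials of degree $n-1$ is \emph{regular} if, for each $\eta>0$, there is $D$ such that for large $n$ every $p\in\Ge_n$ is $(\eta,D)$-tame and satisfies
\begin{align}\label{Eq:UI}
\int_\Uu|p|^2\Un_{\{|p|^2>Dn\}}\leq\eta n.
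\end{align}
In particular, $\|p\|^2\leq Cn$ on $\Ge_n$.

\begin{lemma}\label{Lem:Move}
Let $x\in\Rr$, $y:=e^{-x/n}$ and $m_n=o(n)$. Suppose that $(\Ge_n)$ is regular and that every $p\in\Ge_n$ has between $k_n$ and $k_n+m_n$ roots in $\Dd(y)$. Then
\[
\liminf_n\frac1n\log\Pp(\Ne_n(y)=k_n)\geq\liminf_n\frac1n\log\Pp(P_{n-1}\in\Ge_n).
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite, and fix $\delta\in(0,1/4)$. Below, $o(\cdot)$ is uniform on $\Ge_n$ and $C$ does not depend on $\delta$. We work with $f(z):=p(yz)$. The polynomials $P_{n-1}(y\,\cdot)$ and $P_n(y\,\cdot)$ have densities proportional to $e^{-\|f\|_y^2}$, where
\[
\Big\|\sum_jf_jz^j\Big\|_y^2:=\sum_jy^{-2j}|f_j|^2,
\]
and the ratio of their normalising constants does not depend on $n$.

The Mahler measure $\Mg(f):=|f_{n-1}|\prod_{f(\zeta)=0}\max(1,|\zeta|)$ satisfies $|f_j|\leq n^j\Mg(f)$. For each fixed $r$, the event $\Mg(f)<e^{-\delta n}$ thus has probability at most $(Cn^{2r}e^{-2\delta n})^r$, and we may remove it from $\Ge_n$. We also remove the null set where $f$ has a root on $\Uu$ or two roots of equal modulus.

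Let $f$ have $k_n+m$ roots in $\Dd$. Write $f=gh$, where $g$ is monic and carries the $m$ roots of smallest modulus. Set $g^*(z):=z^m\overline{g(1/\overline z)}$, so that $b:=g/g^*$ is a Blaschke product of degree $m$. For $\delta\leq|\tau|\leq2\delta$, define
\begin{align}\label{Def:Move}
\widetilde g:=g^*+\tau zg,\qquad\widetilde f:=\widetilde gh=(1/b+\tau z)f.
\end{align}
As $|\tau zb|<1$ on $\overline\Dd$, the polynomial $\widetilde g$ has no root there. Hence $\widetilde f$ has degree $n$ and exactly $k_n$ roots in $\overline\Dd$.

\medskip\noindent\textbf{The Jacobian.}
We have $\widetilde g(0)=1$, and the leading coefficient of $\widetilde g$ is $\tau$. If $g^*=1+c_1z+\dots+c_mz^m$, the other coefficients of $\widetilde g$ are $c_j+\tau\overline{c_{m+1-j}}$. The map $(g,\tau)\mapsto\widetilde g$ is therefore injective, with real Jacobian $(1-|\tau|^2)^m$. It follows that $(f,\tau)\mapsto\widetilde f$ is at most $\sum_{j\leq m_n+1}\binom nj=e^{o(n)}$ to one.

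The differential of $(g,h)\mapsto gh$ is a Sylvester matrix, so its real Jacobian is the squared modulus of the resultant. This is $|f_{n-1}|^{2m}\prod_{h(\zeta)=0}|g(\zeta)|^2$. By reversal of the coefficients, the Jacobian of $(\widetilde g,h)\mapsto\widetilde gh$ is likewise $|f_{n-1}|^{2m+2}\prod_{h(\zeta)=0}|\widetilde g(\zeta)|^2$. The Jacobian of $(f,\tau)\mapsto\widetilde f$ is thus
\[
\mathcal J=(1-|\tau|^2)^m\,|f_{n-1}|^2\prod_{h(\zeta)=0}\big|b(\zeta)^{-1}+\tau\zeta\big|^2.
\]
The mean of $\log|b(\zeta)^{-1}+\tau\zeta|$ over $\arg\tau$ is $\log\max(|b(\zeta)|^{-1},|\tau\zeta|)$. It is nonnegative if $|\zeta|<1$. If $|\zeta|>1$, it is at least $\log|\zeta|+\log\max(|B(\zeta^*)|,\delta)$, where $\zeta^*:=1/\overline\zeta$ and $B(z):=zb(z)$. Since $-\log\max(r,\delta)\leq(1-r^2)/\delta$ on $[0,1]$, the mean of $\log\mathcal J$ over $\arg\tau$ is at least
\begin{align}\label{Eq:Jac}
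2\log\Mg(f)-\frac2\delta\sum_{f(\zeta)=0,\ |\zeta|>1}\big(1-|B(\zeta^*)|^2\big)-o(n).
\end{align}
To bound the sum, use
\[
1-|B(\zeta^*)|^2\leq\sum_{B(a)=0}\big(1-d(a,\zeta^*)\big),\qquad1-d(a,\zeta^*)=\frac{(1-|a|^2)(1-|\zeta^*|^2)}{|1-\overline a\zeta^*|^2}.
\]
Discard the $\eta n$ roots allowed by tameness. For a remaining root at angular distance $\theta$ from $a$,
\[
1-d(a,\zeta^*)\leq\min\Big(1,\ \frac{C_D}n\,\frac{1-|a|}{(1-|a|)^2+\theta^2}\Big).
\]
Each sector of angle $1/n$ holds at most $D$ of them, so their total contribution is bounded by some $C_D'$, uniformly in $a\in\Dd$. The sum in \eqref{Eq:Jac} is thus at most $\eta n+C_D'(m+1)$. As $\eta$ is arbitrary, it is $o(n)$. By Jensen's inequality, for large $n$,
\begin{align}\label{Eq:JacFinal}
\int_{\delta\leq|\tau|\leq2\delta}\mathcal J\,d\tau\geq e^{-3\delta n}.
\end{align}

\medskip\noindent\textbf{The Gaussian weight.}
Choose $\chi_\pm\in C_c^\infty(\Rr)$ equal to $e^{\pm xt}$ for $t\in[0,1]$, and let $W_\pm$ be the Fourier multiplier on $\Uu$ of symbol $\chi_\pm(j/n)$. By Poisson summation, $W_\pm$ is the convolution with a kernel $k_\pm$ such that $\int_{-\pi}^\pi|k_\pm(t)|(1+n|t|)dt\leq C$. On $\Uu$, the polynomial $g^*h$ equals $\overline bf$. Hence
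\[
\|g^*h\|_y=\|W_+(\overline bf)\|\leq\|f\|_y+\|W_+(\overline bf)-\overline b\,W_+f\|.
\]
Since $f=W_-p$, \eqref{Eq:UI} gives $f=f^{(1)}+f^{(2)}$ with $\sup|f^{(1)}|\leq C\sqrt{Dn}$ and $\|f^{(2)}\|\leq C\sqrt{\eta n}$. Since $\int_\Uu|b'|=m$, we have $\|b(e^{it}\cdot)-b\|^2\leq2m|t|$. By Minkowski's inequality,
\[
\|W_+(\overline bf)-\overline b\,W_+f\|\leq C\sqrt{\eta n}+C\sqrt{Dn}\int_{-\pi}^\pi|k_+(t)|\sqrt{m|t|}\,dt\leq C\sqrt{\eta n}+C\sqrt{Dm}.
\]
This is $o(\sqrt n)$, again because $\eta$ is arbitrary. As $\|\tau zf\|_y\leq C\delta\sqrt n$, we get for large $n$
\begin{align}\label{Eq:Weight}
\|\widetilde f\|_y^2\leq\|f\|_y^2+C\delta n.
\end{align}

The change of variables formula, the bound on the multiplicity, \eqref{Eq:JacFinal} and \eqref{Eq:Weight} give $\Pp(\Ne_n(y)=k_n)\geq e^{-C\delta n}\,\Pp(P_{n-1}\in\Ge_n)$ for large $n$. Let $\delta\to0$.
\end{proof}

\subsection{Local large deviations}

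\begin{proof}[Proof of Theorem \ref{Thm:Local}]
Set $y:=e^{-x/n}$. By Lemma \ref{Lem:Zeros}, the contraction principle applies to $g(Q)=\nu_Q((x,\infty))$. So $\Ne_n(y)/n$ satisfies a large deviation principle with the lower semicontinuous rate function $I_x$. This function is convex, because $H$ and $Q\mapsto\nu_Q$ are affine. It has a single zero by Lemma \ref{Lem:Upper}, which is $\alpha_x$ by \eqref{Eq:Mean}.

We check that $I_x(0)<\infty$. By Bernstein's inequality, the maximum of $|P_n-G_0|$ on $\{|z|=y\}$ is at most twice its maximum over $\lceil2\pi n\rceil$ equally spaced points. At these points, the real and imaginary parts of $P_n-G_0$ are centred Gaussian variables of variance at most $Cn$. By \v{S}id\'ak's inequality \cite{Sidak}, the probability that all of them lie in $[-\sqrt n,\sqrt n]$ is at least the product of the individual probabilities, hence at least $e^{-Cn}$. If moreover $|G_0|>3\sqrt n$, an independent event of probability $e^{-9n}$, then $\Ne_n(y)=0$. Thus $I_x(0)<\infty$. The reversal $p\mapsto z^{\deg p}p(1/z)$ preserves the law of $P_n$, so $I_x(1)=I_{-x}(0)<\infty$. Being convex and lower semicontinuous, $I_x$ is finite and continuous on $[0,1]$.

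It now suffices to prove \eqref{Eq:Local} along sequences with $k_n/n\to\alpha$. The upper bound is part of the large deviation principle. For the lower bound, let $Q$ realise $I_x(\alpha)$. Lemma \ref{Lem:Lower} and a diagonal argument provide sets $\Ge_n$ of polynomials of degree $n-1$ such that
\[
\Pp(P_{n-1}\in\Ge_n)\geq e^{-nI_x(\alpha)-o(n)}
\]
and, uniformly on $\Ge_n$, $R(p)\to Q$ and $\|p\|^2/n\leq m_2(Q)+o(1)$. Convergence in law together with this bound on second moments implies \eqref{Eq:UI}. By Lemma \ref{Lem:Zeros}, $(\Ge_n)$ is regular and its elements have $k_n+o(n)$ roots in $\Dd(y)$.

Along the degrees for which the elements with at least $k_n$ roots in $\Dd(y)$ carry half of the probability of $\Ge_n$, Lemma \ref{Lem:Move} gives the result. Along the other degrees, reverse the elements with at most $k_n-1$ roots in $\Dd(y)$. They form a regular sequence, and have at least $n-k_n$ roots in $\Dd(1/y)$, with an excess $o(n)$. Apply Lemma \ref{Lem:Move} with $-x$ and $n-k_n$, and use $\Pp(\Ne_n(1/y)=n-k_n)=\Pp(\Ne_n(y)=k_n)$.

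Finally, \eqref{Eq:Order} follows by summation, since $\{|Z_{k,n}|\leq y\}=\{\Ne_n(y)\geq k\}$.
\end{proof}

\begin{remark}
Let $\overline h(Q):=\lim h(Q_L)/L$. Multiplying $F$ by a constant does not move its zeroes. Optimising over this constant in \eqref{Eq:KLh} gives
\[
e^{-I_x(\alpha)}=\max\Big\{\frac{e^{\overline h(Q)}}{\pi e\,m_2(Q)}:\ H(Q)<\infty,\ \nu_Q((x,\infty))=\alpha\Big\}.
\]
This is the largest ratio of entropy power to power for a band-limited signal having a proportion $\alpha$ of its zeroes above a given line.
\end{remark}

\section{Fluctuations and moderate deviations}\label{Sec:Fluct}

\subsection{The limiting distribution of the Bernoulli parameters}

The polynomial \eqref{Def:Xi} is the partition function of an Ising model with couplings $-\log d(a_i,a_j)$, which are unbounded and of long range. Interlacing allows us to delete the troublesome roots, whatever their couplings.

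\begin{lemma}\label{Lem:Spectrum}
There is a probability measure $\varrho$ on $[0,1]$ such that, for every weak neighbourhood $O$ of $\varrho$, there is $c>0$ with $\Pp\big(\frac1n\sum_k\delta_{\lambda_k}\notin O\big)\leq e^{-cn}$ for large $n$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lem:Upper}, it suffices to show that $\frac1n\sum_k\delta_{\lambda_k}$ converges to one and the same limit along all deterministic sequences with $R(p_n)\to\Gamma$. For $t>0$, set
\[
\phi_t(\ab):=\log\frac{\Xi_\ab(t)}{\Xi_\ab(1)}=\sum_k\log(1-\lambda_k+\lambda_kt).
\]
The integrals of the functions $\lambda\mapsto\log(1-\lambda+\lambda t)$ determine the moments of a measure on $[0,1]$, by expansion at $t=1$. We therefore only need the convergence of $\phi_t/N$ for each fixed $t$. These functions of $\lambda$ are monotone, with values between $0$ and $\log t$. By Lemma \ref{Lem:Johnson},
\begin{align}\label{Eq:Delete}
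|\phi_t(\ab)-\phi_t(\ab')|\leq|\log t|\qquad\text{when one point is deleted}.
\end{align}

If $a,a'$ are the folded roots corresponding to the zeroes $u+iv$ and $u'+iv'$ of $F_{p_n}$, then
\begin{align}\label{Eq:Coupling}
\frac1{d(a,a')}=1+\frac{\sinh(2\pi|v|/N)\sinh(2\pi|v'|/N)}{\sin^2(\pi(u-u')/N)+\sinh^2(\pi(|v|-|v'|)/N)}.
\end{align}
As $N\to\infty$, this tends to $1+4|vv'|/((u-u')^2+(|v|-|v'|)^2)$. Let $\phi_t^{L,N}(F)$ be the value of $\phi_t$ for the zeroes of $F$ in the box $(0,L)+i(-L,L)$, with the weights \eqref{Eq:Coupling}. Let $\phi_t^L(F)$ be its value with the limiting weights.

Under $\Gamma$, the vectors $(F(w),F'(w))$ and, for $w\notin\Rr$, $(F(w),F(\overline w))$ are nondegenerate Gaussian vectors of $\Cc^2$. A smooth field from a planar domain to $\Rr^4$ with locally bounded density a.s.\ avoids $0$ (see \cite[Prop.~6.11]{AW}). So there are a.s.\ no double zeroes and no pairs of conjugate zeroes. There are none on the boundary of the box either. Hence, for $\Gamma$-a.e.\ $F$, the convergence $F_N\to F$ implies $\phi_t^{L,N}(F_N)\to\phi_t^L(F)$. Moreover, $|\phi_t^{L,N}|$ is at most $|\log t|$ times the number of zeroes in the box. Under $R(p_n)$, this number converges in law and, by Lemma \ref{Lem:Zeros}, in mean, so it is uniformly integrable. We obtain
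\begin{align}\label{Eq:Box}
\int\phi_t^{L,N}dR(p_n)\longrightarrow\int\phi_t^L\,d\Gamma.
\end{align}

Fix $\eta>0$, take $D=D(\Gamma,\eta)$ and $L>D$. For $u\in[0,N]$, consider the $q:=\lfloor N/L\rfloor$ blocks $u+(jL,(j+1)L)$, $0\leq j<q$, of $\Rr/N\Zz$. Keep the roots that are not discarded by tameness and whose abscissa lies in a block, at distance at least $\sqrt L$ from its ends. At most $\eta N+C_D(N/\sqrt L+L)$ roots are deleted.

By \eqref{Eq:Coupling}, two kept roots at horizontal distance $r\geq1$ have a coupling at most $C_D/r^2$. The couplings between different blocks thus have a total at most $C_DN/\sqrt L$. Setting them to zero changes $\log\Xi(t)$ and $\log\Xi(1)$ by at most this amount, and makes $\Xi$ factorise over the blocks. Now put back, in each block, the deleted zeroes with $|v|<L$. By \eqref{Eq:Delete}, the folded roots $\ab_n$ of $p_n$ satisfy
\[
\Big|\phi_t(\ab_n)-\sum_{j<q}\phi_t^{L,N}\big(F_{p_n}(\cdot+u+jL)\big)\Big|\leq C_t\eta N+C_{t,D}\big(N/\sqrt L+L\big).
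\]
Averaging over $u$ and using \eqref{Eq:Box},
\[
\limsup_n\Big|\frac{\phi_t(\ab_n)}N-\frac1L\int\phi_t^L\,d\Gamma\Big|\leq C_t\eta+\frac{C_{t,D}}{\sqrt L}.
\]
Let $L\to\infty$ and then $\eta\to0$. Both terms converge to a common limit, which does not depend on $(p_n)$.
\end{proof}

\subsection{The law of the count at all scales}

\begin{proof}[Proof of Theorem \ref{Thm:AllScales}]
Given $|P_n|$ on $\Uu$, the count has mean $n/2$. Hence $\Var\Ne_n(1)=\Ee\sum_k\lambda_k(1-\lambda_k)$. By Section \ref{Sec:Annex} and Lemma \ref{Lem:Spectrum}, $\int\lambda(1-\lambda)d\varrho=\sigma^2$. The conditional mean of the time \eqref{Def:T} is $4\sum_k\lambda_k(1-\lambda_k)$. By Lemma \ref{Lem:Spectrum} and Hoeffding's inequality, for each $\varepsilon>0$ there is $c>0$ such that, for large $n$,
\begin{align}\label{Eq:Tconc}
\Pp\big(|T_n-4\sigma^2n|>\varepsilon n\big)\leq e^{-cn}.
\end{align}

Let $(S_T)$ be the simple random walk. For $|j|\leq T/2$ with the parity of $T$, Stirling's formula gives
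\[
\log\Pp(S_T=j)=\frac12\log\frac2{\pi T}-\frac{j^2}{2T}+O\Big(\frac{j^4}{T^3}+\frac{j^2}{T^2}+\frac1T\Big).
\]
Take $\varepsilon$ small, and $0<\beta\leq\varepsilon$ with $\beta^2/\sigma^2\leq c/2$. Apply the last formula to $j=2k-n$ and $T=T_n$, which have the same parity. If $|k-n/2|\leq\beta n$, the exceptional event in \eqref{Eq:Tconc} has a negligible contribution, and for large $n$
\begin{align}\label{Eq:Moderate}
\log\Big(\sqrt{2\pi\sigma^2n}\ \Pp(\Ne_n(1)=k)\Big)=-(1+O(\varepsilon))\frac{(k-n/2)^2}{2\sigma^2n}+O(\varepsilon),
\end{align}
with absolute implied constants. Comparing with \eqref{Eq:Local}, we find
\[
I_0(\alpha)=(1+O(\varepsilon))\frac{(\alpha-1/2)^2}{2\sigma^2}\qquad\text{for }|\alpha-1/2|<\beta.
\]
This is the announced equivalent. It also allows us to replace the quadratic term of \eqref{Eq:Moderate} by $nI_0(k/n)$ when $|k-n/2|<\beta n$. For the other values of $k$, $I_0(k/n)$ is bounded away from $0$, and the same estimate follows from \eqref{Eq:Local}. As $\varepsilon$ is arbitrary, \eqref{Eq:AllScales} is proved.

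By \eqref{Eq:Local}, the limit $\Lambda(s):=\lim\frac1n\log\Ee\,e^{s(\Ne_n(1)-n/2)}$ exists and is the convex conjugate of $I_0(\frac12+\cdot)$. By \eqref{Eq:Walk}, $\Lambda(s)=\Phi(\log\cosh(s/2))$, where $\Phi(u):=\lim\frac1n\log\Ee\,e^{uT_n}$ for $u\geq0$. The function $\Phi$ is convex, $\Phi(0)=0$, and $\Phi(u)\geq4\sigma^2u$ by Jensen's inequality. It is therefore strictly increasing, and $\Lambda$ is strictly convex on $\Rr$. Two distinct subgradients of $I_0$ at the same point would make $\Lambda$ affine between them. So $I_0$ is differentiable on $(0,1)$, hence $C^1$ by convexity, and it has no finite subgradient at $0$ or $1$.
\end{proof}

\section{Conclusion and perspectives}

The rate functions $I_x$ are given by a variational formula, and we have no closed form for them. We do not know whether the minimising process is unique, nor whether $I_x$ is strictly convex. A linear piece would signal the coexistence of two phases along the circle. Our proof of \eqref{Eq:AllScales} is confined to $x=0$, because reflection in another circle does not preserve the Gaussian weight.

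Unlike Theorem \ref{Thm:PV}, Theorem \ref{Thm:Bernoulli} is conditional, and a mixture of real-rooted polynomials need not be real-rooted. This suggests the following problem.

\begin{question}
Does $t\mapsto\Ee\,t^{\Ne_n(y)}$ have only real roots, for all $n$ and $y$?
\end{question}

By \eqref{Eq:Walk}, the answer is yes for $y=1$ and $n\leq3$. A positive answer in general would give a product formula for the law of the largest modulus in every degree.

\section{Annex: The variance of the count}\label{Sec:Annex}

For completeness, we show that $\Var\Ne_n(1)/n\to\sigma^2$. The computation is standard (compare \cite[\S3.5]{HKPV} and \cite{BF}). Set
\[
\mathcal L(a):=\int_\Uu\log|P_n(e^az)|,\qquad\kappa(z):=\frac1N\sum_{k=0}^ne^{(k-n/2)z},\qquad K(\theta):=\kappa(i\theta)=\frac{\sin(N\theta/2)}{N\sin(\theta/2)}.
\]
By Jensen's formula, $(\mathcal L(a)-\mathcal L(0))/a$ lies in $[0,n]$ and tends a.s.\ to $\Ne_n(1)$ as $a\to0$. For jointly complex Gaussian variables of correlation $\rho$, the logarithms of the moduli have covariance $\frac14\Li_2(|\rho|^2)$ (see \cite[Lemma~3.5.2]{HKPV}). Hence
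\[
\operatorname{Cov}(\mathcal L(a),\mathcal L(b))=\frac14\int_0^{2\pi}\Li_2(r)\,\frac{d\theta}{2\pi},\qquad r:=\frac{|\kappa(a+b+i\theta)|^2}{\kappa(2a)\kappa(2b)}.
\]
Fix $n$ and let $(a,b)$ be near $0$. The function $1-r$ is smooth and at least $c\sin^2(\theta/2)$. Being nonnegative, it satisfies $|\partial_ar|,|\partial_br|\leq C\sqrt{1-r}$. So $\partial_a\partial_b\Li_2(r)$ is dominated by $C(1-\log\sin(\theta/2))$, and we may differentiate under the integral. At $a=b=0$, one has $\partial_ar=\partial_br=0$ and $\partial_a\partial_br=2(K'^2-KK'')$. Therefore
\[
\Var\Ne_n(1)=-\frac12\int_0^{2\pi}\frac{\log(1-K^2)}{K^2}\,(K'^2-KK'')\,\frac{d\theta}{2\pi}=\int_0^{2\pi}\frac{K'^2}{1-K^2}\,\frac{d\theta}{2\pi}.
\]
The two integrands differ by the derivative of $K'\log(1-K^2)/(2K)$, which is smooth on $(0,2\pi)$ and tends to $0$ at both ends. With $s_N(u):=K(2\pi u/N)$, this reads
\[
\frac{\Var\Ne_n(1)}N=\frac1{4\pi^2}\int_{-N/2}^{N/2}\frac{s_N'(u)^2}{1-s_N(u)^2}\,du.
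\]
The function $s_N$ is real, bounded by $1$ and of exponential type at most $\pi$, so the integrand is at most $\pi^2$ by the Bernstein--Szeg\H{o} inequality. For $1\leq|u|\leq N/2$, we have $|s_N(u)|\leq1/2$ and $|s_N'(u)|\leq C/|u|$. Since $s_N\to s$ and $s_N'\to s'$, the result follows by dominated convergence.

\end{document}
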